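# A Staircase Law for the Training Cost of Fusing Independent Detectors

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fusing $N$ conditionally independent binary detectors whose error probabilities are unknown, given $l$ training examples from each of two equally likely hypotheses. We ask what expected error can be guaranteed over all systems with Bayes error at most $r$. The answer is a staircase. Let $r\to0$, $N\ge\ln^3(1/r)$ and $lr\to\infty$, and let $l\sim Nr^{-\beta}$, where $\beta$ and the integer $k\ge1$ are fixed with $1/(k+1)<\beta<1/k$. Then the minimax error is

$$(1+o(1))\,r\,\frac{\ln^k(1/r)}{k!}.$$

It is attained by adding one to every empirical count, and polynomially more data within a step gives no first-order improvement. For $N\ge1/r$ we also find, up to constant factors, the sample size needed to agree with the Bayes rule with probability $1-\lambda$, when $\lambda$ lies between consecutive steps. Between the levels $r\ln^{j-1}(1/r)$ and $r\ln^j(1/r)$, this size has order $N(r/\lambda^2)^{1/j}$. The unsmoothed empirical rule studied by Rao needs order $N/\lambda$.

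**Keywords and Phrases:** Decision fusion, minimax lower bound, naive Bayes, Laplace smoothing, sample size.

## 1 Introduction

When the error probabilities of independent detectors are known, their decisions are best combined by a weighted vote (Chair and Varshney [2]). When they are unknown, the weights must be learned. Naim and Kam [8] did this on-line, and Rao [11] gave finite sample sizes for the rule that substitutes empirical frequencies into the optimal test. Rao's estimates grow as the inverse square of the difference between two empirical likelihoods, which can be exponentially small in the number of detectors. He observed much better performance in simulation, and left open whether this was special to his example.

In this paper we determine how far such sample sizes can be reduced for systems with small Bayes error, both for the empirical rule and for arbitrary fusers.

Consider a parallel suite of $N\ge2$ detectors with output $u\in\{0,1\}^N$. Detector $i$ *fires* if $u_i=1$. The hypotheses $H_0$ and $H_1$ are equally likely, and under them $u$ has the respective distributions

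$$P(u)=\prod_{i=1}^Np_i(u_i),\qquad Q(u)=\prod_{i=1}^Nq_i(u_i).$$

We call $(P,Q)$ a *system*. No restriction is placed on the marginals $p_i,q_i$. The Bayes rule $f^*$ decides $H_1$ if $Q(u)>P(u)$, and its error is denoted by $e^*$.

The *sample* consists of $l\ge2$ vectors from $P$ and $l$ from $Q$, all independent. A *fuser* $f$ is any possibly randomized decision based on the sample and a fresh vector $u$. Its error probability $e(f)$ is taken over both. For $0<r\le1/(2e)$ put

$$M=M(N,l,r)=\inf_f\ \sup_{(P,Q):\,e^*\le r}e(f),\qquad A=\ln\frac1{2r},\qquad s=\frac Nl .$$

Note that $M$ is nonincreasing in $l$.

Following [11], $f$ *implements $f^*$ with confidence $1-\lambda$* if $\Pr[f\ne f^*]<\lambda$. We again average over the sample and $u$. Let $l^*(N,r,\lambda)$ be the least $l$ for which some fuser does this for every system with $e^*\le r$. The two criteria are linked by the triangle inequality:

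$$\big|\Pr[f\ne f^*]-e(f)\big|\le e^*. \tag{1.1}$$

Let $K_i^h$ be the number of examples from $H_h$ whose $i$th coordinate equals $u_i$. For $0\le\theta\le1$, the fuser $f_\theta$ decides $H_1$ if

$$\prod_{i=1}^N(K_i^1+\theta)>\prod_{i=1}^N(K_i^0+\theta). \tag{T.1}$$

Thus $f_0$ is Rao's empirical rule, and $f_1$ is naive Bayes with Laplace smoothing.

Our main result (Theorem 3.4) is that, for fixed $k\ge0$,

$$M\sim \frac{rA^k}{k!}\qquad\text{if}\quad rA^{2k}=o(s^k)\quad\text{and}\quad s^{k+1}=o(rA^k),$$

provided $r\to0$, $N\ge A^3$ and $lr\to\infty$. The fuser $f_1$ attains this value without knowing $r$ or $k$. Theorem 3.5 gives the order of $M$ between the steps, when $l\ge r^{-1-\gamma}$ for a fixed $\gamma>0$. For $N\ge1/r$ we obtain two further conclusions.

- If $\lambda$ lies between a large multiple of $rA^{j-1}$ and a small multiple of $rA^j$, then $l^*\asymp N(r/\lambda^2)^{1/j}$ (Corollary 3.1). Up to logarithms, successive logarithmic relaxations of $\lambda$ reduce the sample size from $N/r$ to $N/r^{1/2}$, then to $N/r^{1/3}$, and so on.
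- Error $r^{1-o(1)}$ can be guaranteed if and only if $lA/N\to\infty$ (Theorem 3.6 and Remark 3.2). This allows fewer examples than detectors.

The closest general bounds come from learning theory, since $f^*$ can be taken to be a linear threshold function. Hanneke, Larsen and Zhivotovskiy [6] obtain excess error of order $\sqrt{rs}+s$, up to logarithms in the second term. Without independence this order cannot be improved (Devroye, Györfi and Lugosi [4, Ch. 14]). Such bounds require $l=\Omega(N/\lambda)$ for error $\lambda$. Our results show that independence does not help when $\lambda$ is a large constant multiple of $r$, but can save a polynomial factor once $\lambda$ passes $rA$.

Among analyses that use independence, Ng and Jordan [9] obtain sample sizes logarithmic in $N$ under conditions on the marginals and the margin. Berend and Kontorovich [1] treat detectors whose two error probabilities are equal. Their nonadaptive bound for empirical log-odds weights requires a large expected number of training errors by every detector, and their adaptive bound is at the level $N/\sqrt l$. Nguyen *et al.* [10] give additive excess risk bounds for smoothed naive Bayes. Huang and Meyn [7] study a related sparse problem, in which the observation is an i.i.d. string over a large alphabet. To our knowledge, neither side of the staircase law was known.

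Section 2 bounds the effect of smoothing on the Bayes error. Section 3 contains the upper bounds, the lower bounds and their consequences. Section 4 illustrates them on one family of systems.

## 2 Preliminaries

For nonnegative measures $\mu,\nu$ on a finite set, define the *overlap*

$$\rho(\mu,\nu)=\sum_u\min\{\mu(u),\nu(u)\}.$$

Then $e^*=\rho(P,Q)/2$. We first collect some standard facts.

**Lemma 2.1** *(i) The overlap is monotone and subadditive in each argument, and is at most the mass of either argument. For $a,b\ge0$, $\rho(a\mu,b\nu)\le\max(a,b)\rho(\mu,\nu)$.*

*(ii) $\rho(\mu\otimes\mu',\nu\otimes\nu')\ge\rho(\mu,\nu)\rho(\mu',\nu')$.*

*(iii) For $0<\delta<1$, $\rho(\mu,\nu)\le\sum_u\mu(u)^{1-\delta}\nu(u)^\delta$.*

*(iv) For $0<\delta<1$, $\rho(\mu,\delta\nu)+\rho(\delta\mu,\nu)\le(1+\delta)\rho(\mu,\nu)$.*

**Proof:** Each inequality holds term by term. For (iv), if $\mu(u)\le\nu(u)$, the two terms on the left are at most $\mu(u)$ and $\delta\mu(u)$. The other case is symmetric. □

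For a binomial variable $K$ with parameters $l$ and $p$, we use the familiar identity (Chao and Strawderman [3])

$$p\,E\frac1{K+1}=\frac{1-(1-p)^{l+1}}{l+1}\le\frac1{l+1}. \tag{2.1}$$

For $t>0$ define the unnormalized measures

$$P^t(u)=\prod_i(p_i(u_i)+t),\qquad Q^t(u)=\prod_i(q_i(u_i)+t).$$

For small $Nt$, the added mass is of order $Nt$. The next lemma shows that, at the cost of a factor of order $A^k$, the overlap feels only the $(k+1)$st power of this mass.

**Lemma 2.2** *For each $\delta\in(0,1/10]$ there is a constant $C=C(\delta)$ with the following property. Suppose $e^*\le r$ and $0<t\le1/2$, and let $k$ be an integer with $0\le k\le A$. Put $\sigma=Nt$ and $B=(1+4\delta)A+C\sigma$. Then*

$$\frac{\rho(P,Q^t)+\rho(P^t,Q)}2\le e^{C\sigma}\left[2r+(1+\delta)r\sum_{j=1}^k\frac{B^j}{j!}+\frac{\sigma^{k+1}}{(k+1)!}+Ct\ln\frac1t\right].$$

*In particular, for fixed $k\le A$ and $\sigma\le1$,*

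$$\rho(P,Q^t)+\rho(P^t,Q)=O\big(rA^k+\sigma^{k+1}+t\ln(1/t)\big). \tag{2.2}$$

**Proof:** Put $\eta=\delta^{1/\delta}\le\delta$. We may assume $t\le\eta^4/512$. Otherwise $t\ln(1/t)$ is bounded below, and the claim holds for large $C$ because its left side is at most 1.

Call an output $x$ of detector $i$ a *witness* if $q_i(x)<\eta p_i(x)$. A detector has at most one witness. If it has one, denote it by $x_i$ and put $w_i=p_i(x_i)$. Call the detector *strong* if $w_i>\eta$ and *faint* if $w_i\le\eta$. A faint detector has $\rho(p_i,q_i)\ge1-\eta$, and a detector with no witness has $\rho(p_i,q_i)\ge\eta$. We bound $\rho(P,Q^t)$ in three steps.

*Step 1: strong detectors.* Let $m$ be their number. For a strong detector, the total variation distance between $p_i$ and $q_i$ is at least $\eta/2$. Hence $\sum_x\sqrt{p_i(x)q_i(x)}\le\sqrt{1-\eta^2/4}$, and

$$\sum_x\sqrt{p_i(x)(q_i(x)+t)}\le1-\eta^2/8+\sqrt{2t}\le e^{-\eta^2/16}.$$

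For any other detector this sum is at most $\sqrt{1+2t}\le e^t$, by Cauchy–Schwarz. If $m\ge16\eta^{-2}\ln(1/t)$, Lemma 2.1(iii) with exponent $1/2$ gives $\rho(P,Q^t)\le e^\sigma t$, which implies (2.5) below.

Otherwise, let $Q'$ be obtained from $Q^t$ by restoring the factor $q_i$ for each strong detector. The measure $Q^t-Q'$ is nonnegative and has mass at most $2tme^{2\sigma}$. Therefore

$$\rho(P,Q^t)\le\rho(P,Q')+32\eta^{-2}e^{2\sigma}t\ln(1/t). \tag{2.3}$$

*Step 2: outputs that are not witnesses.* Let $Q''=\prod_i\tilde q_i$, where $\tilde q_i=q_i+t\mathbf 1_{\{x_i\}}$ for faint detectors and $\tilde q_i=q_i$ for all others. We pass from $Q'$ to $Q''$ one non-strong detector $i$ at a time.

Fix the other coordinates, and let $\alpha,\beta$ be the products of the other factors in the two measures. If $x$ is not a witness, the difference

$$\min\{\alpha p_i(x),\beta(q_i(x)+t)\}-\min\{\alpha p_i(x),\beta q_i(x)\}$$

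is at most $\beta t$. It vanishes unless $\beta q_i(x)<\alpha p_i(x)$, which forces $\beta<\alpha/\eta$. It is thus at most $(t/\eta)\min(\alpha,\beta)$. On the other hand,

$$\sum_x\min\{\alpha p_i(x),\beta\tilde q_i(x)\}\ge\rho(p_i,q_i)\min(\alpha,\beta)\ge\eta\min(\alpha,\beta).$$

So each replacement changes the overlap by a factor of at most $1+2t/\eta^2$, and

$$\rho(P,Q')\le e^{2\sigma/\eta^2}\rho(P,Q''). \tag{2.4}$$

*Step 3: faint witnesses.* Let $J$ be the set of faint detectors, and let the subscript $-S$ denote deletion of the coordinates in $S$. Expand

$$Q''=\sum_{S\subseteq J}t^{|S|}\,\mathbf 1_{\{u_i=x_i\text{ for all }i\in S\}}\otimes Q_{-S}.$$

By subadditivity, the terms can be treated separately. The empty set contributes $\rho_0=\rho(P,Q)$. The terms with $|S|>k$ have total mass at most $e^\sigma\sigma^{k+1}/(k+1)!$. For $|S|=j\ge1$, Lemma 2.1(i) and (ii) bound the contribution by

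$$\rho\Big(\prod_{i\in S}w_i\cdot P_{-S},\ t^jQ_{-S}\Big)\le\prod_{i\in S}\Big(w_i+\frac t\delta\Big)\,\rho(P_{-S},\delta Q_{-S})\le\prod_{i\in S}\frac{w_i+t/\delta}{1-\eta}\ \rho(P,\delta Q).$$

If $\rho_0=0$, these contributions vanish and the sum in (2.5) is omitted. Suppose $\rho_0>0$. For $i\in J$,

$$\sum_xp_i(x)^{1-\delta}q_i(x)^\delta\le\eta^\delta w_i+(1-w_i)^{1-\delta}\le1-(1-2\delta)w_i.$$

For other $i$ this sum is at most 1. Lemma 2.1(iii) now gives

$$\sum_{i\in J}w_i\le\frac{\ln(1/\rho_0)}{1-2\delta}.$$

Since $(1-\delta)(1-2\delta)(1+4\delta)\ge1$, we get

$$\sum_{i\in J}\frac{w_i+t/\delta}{1-\eta}\le B_0:=(1+4\delta)\ln(1/\rho_0)+C\sigma.$$

The sets of size $j$ therefore contribute at most $\rho(P,\delta Q)B_0^j/j!$ in total. Together with (2.3) and (2.4), this yields

$$\rho(P,Q^t)\le e^{C\sigma}\left[\rho_0+\rho(P,\delta Q)\sum_{j=1}^k\frac{B_0^j}{j!}+\frac{\sigma^{k+1}}{(k+1)!}+Ct\ln\frac1t\right]. \tag{2.5}$$

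Average (2.5) with the same inequality for $P$ and $Q$ interchanged, and apply Lemma 2.1(iv). The function $z\mapsto e^{-z}((1+4\delta)z+C\sigma)^j$ is nonincreasing for $z\ge j$, and $\ln(1/\rho_0)\ge A\ge k$. We may thus replace $\rho_0$ by $e^{-A}=2r$. □

## 3 Limits of Empirical Fusion

We first analyze $f_0$ and $f_1$, then prove lower bounds for every fuser, and finally match the two. Implied constants depend only on parameters that are declared fixed.

### 3.1 Empirical and Smoothed Rules

The first theorem serves as a baseline. Its upper bound is the standard Hellinger argument for plug-in rules.

**Theorem 3.1** *For every system and $\theta\in\{0,1\}$,*

$$e(f_\theta)\le\big(\sqrt{e^*}+\sqrt{2s}\big)^2.$$

*There is a system with $e^*=0$ and $e(f_0)\ge\frac12\big(1-e^{-(N-1)/(4l)}\big)$.*

**Proof:** The fuser $f_\theta$ is the Bayes rule for the product distributions $\hat P,\hat Q$ with marginals $(K_i^h+\theta)/(l+2\theta)$. Put

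$$d=\big|\sqrt P-\sqrt{\hat P}\big|+\big|\sqrt Q-\sqrt{\hat Q}\big|,\qquad D=\sum_ud(u)^2.$$

Where $f_\theta\ne f^*$, we have $|\sqrt P-\sqrt Q|\le d$, and so $|P-Q|\le d^2+2d\sqrt{\min(P,Q)}$. By Cauchy–Schwarz, the error given the sample is at most $(\sqrt{e^*}+\sqrt{D/2})^2$.

The squared Hellinger distance $\sum(\sqrt P-\sqrt{\hat P})^2$ is subadditive over coordinates. For one coordinate, bound it by $\sum_{x:p(x)>0}(\hat p(x)-p(x))^2/p(x)$ if $\theta=0$, and by $\sum_xp(x)^2/\hat p(x)-1$ if $\theta=1$. These have mean at most $1/l$, by the binomial variance and by (2.1) respectively. Hence $ED\le4s$, and Jensen's inequality gives the first claim.

For the second claim, let detector 1 be always correct, and let the others fire with probability $1/l$ under both hypotheses. Under $H_1$, the rule $f_0$ errs whenever some $K_i^1=0$. For $i\ge2$ these events are independent, and each has probability at least $(1/l)(1-1/l)^l\ge1/(4l)$. □

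**Remark 3.1** By (1.1), for $6r\le\lambda\le1/4$, the worst-case sample size with which $f_0$ achieves confidence $1-\lambda$ has order exactly $N/\lambda$.

**Theorem 3.2** *Let $\delta$, $C$ and $k$ be as in Lemma 2.2. For every system with $e^*\le r$,*

$$e(f_1)\le e^{Cs}\left[2r+(1+\delta)r\sum_{j=1}^k\frac{((1+4\delta)A+Cs)^j}{j!}+\frac{s^{k+1}}{(k+1)!}+\frac{C\ln l}l\right].$$

**Proof:** Fix $u$. The $2N$ counts are independent. By Markov's inequality and (2.1),

$$P(u)\Pr\Big[\prod_i\frac{K_i^1+1}{K_i^0+1}\ge1\Big]\le\prod_i(lq_i(u_i)+1)\,p_i(u_i)E\frac1{K_i^0+1}\le Q^{1/l}(u).$$

The left side is also at most $P(u)$. Thus the error under $H_0$ is at most $\rho(P,Q^{1/l})$. Likewise, the error under $H_1$ is at most $\rho(P^{1/l},Q)$. Apply Lemma 2.2 with $t=1/l$. □

### 3.2 Lower Bounds for Arbitrary Fusers

The main construction hides a small fraction of detectors that give rare false alarms among many that give none.

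**Theorem 3.3** *(i) $M\ge\max\{r,1/(32l)\}$.*

*(ii) Let $n=N-1$, $0<\phi\le1/4$ and $0<y\le\min\{A,2\phi n\}$. For every integer $1\le j\le n$,*

$$M\ge\frac{(1-j/n)^j}{j!}\min\left\{ry^je^{-4\phi y},\ \frac{4^{-s}}2\Big(\frac{\phi s}8\Big)^j\right\}-e^{-\phi n/3}.$$

*(iii) Fix $j\ge1$. For small $r$, $N\ge A^3$ and $r^{1/j}\le s\le1$,*

$$M=\Omega\big(\min\{rA^j,\sqrt{rs^j}\}\big).$$

**Proof:** (i) Some system has $e^*=r$, so $M\ge r$. Next, make all but two detectors constant. Choose one of these two uniformly to be always correct, and let the other err with probability $1/l$ under each hypothesis. With probability $(1-1/l)^{2l}/l\ge1/(16l)$, neither errs in the sample but they disagree on the fresh vector. The hypotheses are then equally likely given the data.

(ii) Put $b=y/n\le2\phi$ and $g=2r(1-b)^{-(1-2\phi)n}$. Since $-\ln(1-b)\le b/(1-2\phi)$, we have $g\le2re^y\le1$.

Make each of the first $n$ detectors *noisy* with probability $\phi$, independently, and *clean* otherwise. Assign firing probabilities as follows.

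| detector | under $H_0$ | under $H_1$ |
|---|---|---|
| clean | $0$ | $b$ |
| noisy | $1/l$ | $b$ |
| detector $N$ | $0$ | $1-g$ |

By Chernoff's bound, at most $2\phi n$ detectors are noisy, except with probability at most $e^{-\phi n/3}$. In that case, consider the rule that decides $H_1$ when a clean detector or detector $N$ fires. Its error is at most $\frac12g(1-b)^{(1-2\phi)n}=r$, so $e^*\le r$. Consequently $M+e^{-\phi n/3}$ is at least the smallest error of a fuser averaged over this random system.

Given the sample, the detector types remain independent. The fresh vector therefore has distribution $Q$ under $H_1$ and a product distribution $\bar P$ under $H_0$. A detector $i\le n$ that fired in the $H_0$ sample is noisy. One that did not is noisy with conditional probability

$$\frac{\phi(1-1/l)^l}{1-\phi+\phi(1-1/l)^l}\ge\frac\phi4.$$

Under $\bar P$, each of the first $n$ detectors thus fires with probability between $\phi/(4l)$ and $1/l$.

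There are $\binom nj$ vectors $u$ with $u_N=0$ and exactly $j$ ones. Each satisfies

$$\bar P(u)\ge\Big(\frac\phi{4l}\Big)^j4^{-s},\qquad Q(u)\ge gb^j(1-b)^n=2rb^j(1-b)^{2\phi n}\ge2rb^je^{-4\phi y}.$$

Given the sample, every fuser errs with probability at least $\rho(\bar P,Q)/2$. The claim follows from $\binom nj\ge(n-j)^j/j!$ and $n/l\ge s/2$.

(iii) Take $y=\min\{A,(s^j/r)^{1/(2j)}\}\ge1$ and $\phi=1/(4y)$. These are admissible because $n\ge2A^2$ for small $r$. Since $s^j\ge ry^{2j}$, both entries of the minimum in (ii) are $\Omega(ry^j)$. Also $e^{-\phi n/3}=e^{-\Omega(A^2)}=o(r)$. □

### 3.3 The Staircase

**Theorem 3.4** *Fix an integer $k\ge0$. Let $r\to0$, $N\ge A^3$ and $lr\to\infty$, and suppose that*

$$rA^{2k}=o(s^k),\qquad s^{k+1}=o(rA^k).$$

*Then both $M$ and the worst-case error of $f_1$ are $(1+o(1))\,rA^k/k!$.*

**Proof:** For $k=0$, use Theorems 3.1 and 3.3(i).

Let $k\ge1$. We have $s\to0$, and $lr\to\infty$ implies $(\ln l)/l=o(rA)$. Theorem 3.2 gives, uniformly over systems with $e^*\le r$,

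$$e(f_1)\le\big((1+\delta)(1+4\delta)^k+o(1)\big)\frac{rA^k}{k!}.$$

For the lower bound, fix $\epsilon>0$ and apply Theorem 3.3(ii) with $j=k$, $y=A$ and $\phi=\epsilon/A$. Because $rA^{2k}=o(s^k)$, the first entry of the minimum is eventually the smaller. Also $e^{-\phi n/3}=o(r)$. Hence

$$M\ge(e^{-4\epsilon}-o(1))\frac{rA^k}{k!}.$$

Finally let $\delta$ and $\epsilon$ tend to zero. □

Between two steps, we match the lower bound by using a smaller added count.

**Theorem 3.5** *Fix an integer $j\ge1$ and $\gamma>0$. For small $r$, suppose that $N\ge A^3$, $l\ge r^{-1-\gamma}$ and $r^{1/j}\le s\le r^{1/(j+1)}$. Then*

$$M\asymp rA^{j-1}+\min\{rA^j,\sqrt{rs^j}\}.$$

*This order is attained by $f_1$ if $s^j\ge rA^{2j}$, and otherwise by $f_\theta$ with $\theta=(r/s^j)^{1/(2j)}$.*

**Proof:** Theorem 3.3(iii) gives the second term of the lower bound. For $j\ge2$, the same result with $j-1$ gives the first term, since $s^{j-1}\ge r^{1-1/j}\ge rA^{2j}$. For $j=1$, use $M\ge r$.

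Note that $(\ln l)/l=o(r)$. If $s^j\ge rA^{2j}$, the upper bound is Theorem 3.2 with $k=j$. In the remaining case, $1/A\le\theta\le1$ and

$$(\theta s)^j=\theta^{-j}r=\sqrt{rs^j}. \tag{3.1}$$

We bound the error under $H_0$, counting ties as errors. The argument under $H_1$ is symmetric.

*Marking the small counts.* Fix $u$ with $P(u)>0$, and write $p_i=p_i(u_i)$ and $K_i=K_i^0$. Given the counts, mark each coordinate independently with probability $(2-\theta)/(K_i+2)$. Put

$$Y_i=\frac{lp_i}{K_i+\theta},\qquad v_i=E[Y_i;\ i\text{ unmarked}]=E\frac{lp_i}{K_i+2}\le1.$$

Using $K_i+\theta\ge\theta(K_i+1)$ and (2.1), we obtain

$$E[Y_i;\ i\text{ marked}]\le\frac2\theta E\Big[\frac{lp_i}{K_i+1}-\frac{lp_i}{K_i+2}\Big]\le\frac2\theta(1-v_i),\qquad p_i\Pr[i\text{ marked}]\le\frac2l.$$

Since $\sum_{|S|=a}\prod_{i\in S}(1-v_i)\prod_{i\notin S}v_i\le1$, Markov's inequality gives

$$P(u)\Pr[\text{error, exactly }a\text{ marks}]\le Q^{\theta/l}(u)\,E\Big[\prod_iY_i;\ \text{exactly }a\text{ marks}\Big]\le(2/\theta)^aQ^{\theta/l}(u).$$

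The left side is also at most $P_a(u):=P(u)\Pr[\text{exactly }a\text{ marks}]$. Hence the error under $H_0$ is at most

$$\sum_{a\ge0}\rho\big(P_a,(2/\theta)^aQ^{\theta/l}\big). \tag{3.2}$$

Here $P_a\le P$, and

$$P_a(u)\le\sum_{|S|=a}(2/l)^a\prod_{i\notin S}p_i(u_i). \tag{3.3}$$

*The terms $a=0$ and $a>j$.* By (2.2) with $k=j-1$, the term $a=0$ is $O(rA^{j-1}+(\theta s)^j)$. By (3.3), $P_a$ has mass at most $(4s)^a$. The terms with $a>j$ therefore sum to $O(s^{j+1})=O(r)$.

*The terms $1\le a\le j$.* Let $\zeta=r^{\min\{\gamma,\,1/(j+1)\}/2}$ and $t=2/(\zeta l)$. From (3.3), $P_a\le\zeta P^t$. Expanding the product shows that $Q^{\theta/l}\le Q+\zeta Q^t$. By Lemma 2.1(i), each of these terms is at most

$$(2/\theta)^j\big[\rho(P,Q)+\zeta\rho(P^t,Q^t)\big]. \tag{3.4}$$

We estimate $\rho(P^t,Q^t)$ by applying (2.2) twice with $k=2j+2$. The choice of $\zeta$ ensures $t\ln(1/t)=O(r)$ and $(Nt)^{k+1}=O(r)$. Write $Q^t=Z\bar Q$, where $\bar Q$ is a product distribution and $1\le Z\le2$. The first application gives

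$$\rho(P,\bar Q)\le\rho(P,Q^t)=O(rA^k).$$

The second, applied to the system $(P,\bar Q)$ with $r$ replaced by a multiple of $rA^k$, gives $\rho(P^t,\bar Q)=O(rA^{2k})$.

Thus $\zeta\rho(P^t,Q^t)=o(r)$, and (3.4) is $O(\theta^{-j}r)$. Summing (3.2) and using (3.1) completes the proof. □

### 3.4 Sample Sizes and Error Exponents

We now return to the confidence criterion of [11].

**Corollary 3.1** *For each integer $j\ge1$ there are constants $c_j,C_j>0$ such that the following holds for small $r$. Suppose $N\ge A^3$ and $C_jrA^{j-1}\le\lambda\le c_jrA^j$, and put $\Lambda=N(r/\lambda^2)^{1/j}$.*

*(i) $c_j(\Lambda+1/\lambda)\le l^*(N,r,\lambda)\le C_jA(\Lambda+1/\lambda)$.*

*(ii) If $N\ge1/r$, then $l^*(N,r,\lambda)\asymp\Lambda$.*

**Proof:** Take $C_j\ge4$. By (1.1), a sample size suffices if $M\le\lambda/2$, and fails if $M\ge2\lambda$.

For $l=\lfloor\kappa\Lambda\rfloor$ with fixed $\kappa<1$, we have $r^{1/j}\le s\le1$ for small $r$. Theorem 3.3(iii) gives $M=\Omega(\min\{rA^j,\kappa^{-j/2}\lambda\})$, with a constant independent of $\kappa$. This exceeds $2\lambda$ when $\kappa$ and $c_j$ are small. Theorem 3.3(i) gives $l^*=\Omega(1/\lambda)$. These prove the lower bounds.

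By Theorem 3.2 with $k=j-1$, we have $M=O(rA^{j-1}+s^j+(\ln l)/l)$ for $s\le1$. For large $C_j$, a constant multiple of $N\lambda^{-1/j}+A/\lambda$ therefore suffices. Since $N\lambda^{-1/j}=(\lambda/r)^{1/j}\Lambda\le A\Lambda$, part (i) follows.

For (ii), take $l=\lceil\kappa\Lambda\rceil$ with $\kappa$ large, and then take $C_j$ large in terms of $\kappa$. Theorem 3.5 applies with $\gamma=1/(2j)$. It gives $M=O(rA^{j-1}+\kappa^{-j/2}\lambda)$, which is at most $\lambda/2$. □

The same bounds remain sharp in the exponent when the step number grows.

**Theorem 3.6** *Let $r\to0$ and $N\ge1/r$. Suppose that $T=lA/N\to\infty$ and $\ln T=o(A)$. Then both $M$ and the worst-case error of $f_1$ equal*

$$r^{\,1-(1+o(1))\ln\ln T/\ln T}.$$

**Proof:** Put $m=A/\ln T$, so that $m\to\infty$ and $s=m(\ln T)/T=o(m)$. We must show that the logarithm of the ratio of the error to $r$ is $(1+o(1))m\ln\ln T$. Fix $\epsilon\in(0,1)$.

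Apply Theorem 3.2 with $\delta=1/10$ and $k=\lceil(1+\epsilon)m\rceil$. Eventually $k\le A$ and $(1+4\delta)A+Cs\le2A$. We have

$$\sum_{j=0}^k\frac{(2A)^j}{j!}\le\Big(\frac{2eA}k\Big)^k=e^{(1+\epsilon+o(1))m\ln\ln T},\qquad\frac{s^{k+1}}{(k+1)!}\le\Big(\frac{e\ln T}T\Big)^k\le e^{-A}.$$

Since $l\ge1/(rA)$, we also have $(\ln l)/l=O(rA^2)$, and $\ln A=\ln m+\ln\ln T=o(m\ln\ln T)$. This gives the upper bound.

For the lower bound, apply Theorem 3.3(ii) with $j=\lfloor(1-\epsilon)m\rfloor$, $y=A$ and $\phi=1/\ln T$. After division by $j!\le j^j$, the two entries of the minimum are at least

$$r(A/j)^je^{-4m}=re^{(1-\epsilon+o(1))m\ln\ln T}\qquad\text{and}\qquad\tfrac124^{-s}(8T)^{-j}=e^{-(1-\epsilon+o(1))A}.$$

The first of these is eventually the smaller. Moreover $(1-j/n)^j\to1$ and $e^{-\phi n/3}=o(r)$. Now let $\epsilon\to0$. □

**Remark 3.2** For $N\ge1/r$, it follows that $M=r^{1-o(1)}$ if and only if $lA/N\to\infty$. Sufficiency follows from the theorem and monotonicity in $l$. For necessity, suppose $M=r^{1-o(1)}$ along a sequence with $T$ bounded. Enlarging $l$ so that $T\to\infty$ slowly enough then contradicts the theorem.

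**Remark 3.3** Rao's sample has random labels. Such a sample of size $l$ can be simulated from ours. Conversely, by Hoeffding's inequality [5], one of size $4l$ contains $l$ examples of each hypothesis, except with probability $2e^{-l/2}$. Corollary 3.1 and Remark 3.2 therefore hold in that model as well.

## 4 Example

Consider all systems of $N$ detectors with Bayes error at most $r=1/N$. Table 1 follows from Remark 3.1 and Corollary 3.1.

| disagreement probability $\lambda$ | empirical rule $f_0$ | best possible fuser |
|---|---|---|
| $(\ln N)^{1/2}/N$ | $N^2/(\ln N)^{1/2}$ | $N^2/\ln N$ |
| $(\ln N)^{3/2}/N$ | $N^2/(\ln N)^{3/2}$ | $N^{3/2}/(\ln N)^{3/2}$ |
| $(\ln N)^{5/2}/N$ | $N^2/(\ln N)^{5/2}$ | $N^{4/3}/(\ln N)^{5/3}$ |

Table 1: Orders of the necessary and sufficient sample sizes.

With $l=\lceil N^{1.6}\rceil$, the worst-case error of $f_0$ has order $N^{-0.6}$, while that of $f_1$ is $(1+o(1))(\ln N)/N$. With $l=\lceil N^{1.9}\rceil$, no fuser can improve on the latter value, even in the leading constant.

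The systems of Theorem 3.3 give an informal explanation. Under $H_1$, the number of firing detectors is nearly Poisson with mean $A$. A fuser that knows the clean detectors can act on a single firing, and misses with probability about $e^{-A}$.

A trained fuser cannot identify all the noisy detectors. Under $H_0$, $k$ of the unidentified ones fire together with probability roughly $s^k$, up to logarithms. When $s^{k+1}\ll r\ll s^k$, the fuser must wait for $k+1$ firings, and so it misses with probability about $e^{-A}A^k/k!$. The steps arise because this threshold is an integer.

## 5 Conclusions

For independent detectors with Bayes error at most $r$, the empirical rule of [11] achieves confidence $1-\lambda$ with order $N/\lambda$ examples when $6r\le\lambda\le1/4$, and it can do no better in the worst case. Smoothing can lower this cost by a polynomial factor. In the range of Theorem 3.4, the best guaranteed error passes through the levels $rA^k/k!$, and Laplace's rule attains each level with the correct constant.

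These results concern expected error in the worst case, with equally likely hypotheses. The hard systems contain many detectors that seldom fire, and narrower classes of systems may be easier. Several questions remain. Corollary 3.1 leaves a gap of a factor $A$ when $N<1/r$, and the leading constant between steps is not determined. It would also be of interest to know how much correlation among the detectors the staircase can tolerate.
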